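# Minimax rates for locating a change point in a derivative when the variance vanishes at the change point

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that a regression function is Hölder smooth on either side of an unknown point $\tau$, where its $\nu$th derivative, $\nu\ge1$, has a jump bounded away from zero. The design is random, with density bounded below. The limit laws of Huh & Park (2004) degenerate if the conditional variance vanishes at $\tau$. This paper finds the minimax rate, in probability, for estimating $\tau$ when the variance is comparable to $w^\gamma$. Here $\gamma>0$ and the smoothness are known, and $w$ is an unknown Lipschitz function with $w(\tau)=0$.

If the response has a bounded conditional moment of order above two, the rate depends only on the smoothness and on $u=2\nu-\gamma$. If the standardized errors also have such a moment and $u>0$, the rate is the smaller of that rate and $n^{-1+u/(\nu+1)}$ for odd $\nu$, or $n^{-1+u/\nu}$ for even $\nu$. The new term is the smaller on an explicit range that includes $0<u<1$, so the parity of $\nu$ enters the minimax rate itself. This result allows $w$ to have other zeros. The rates for $w(x)=|x-\tau|$ are found as well.

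*Key words:* divided difference; heteroscedasticity; lower bound; non-parametric regression; random design; rate of convergence.

## 1. Introduction

The accuracy with which a change point can be located depends on the noise near it. Most theory assumes that the noise level there is positive. This fails when, for example, a response starts to grow from zero at a threshold and its variance is a power of its mean.

Müller (1992) located a jump in the $\nu$th derivative by maximizing the difference of two one-sided kernel estimators, and Loader (1996) used local polynomials for $\nu=0$. Huh & Park (2004) treated general $\nu$ with a random design and a Lipschitz variance function $v$. They obtained the rate $n^{-1/(2\nu+1)}$ for even $\nu$ and a faster rate for odd $\nu$. With a constant noise level, this dependence on parity is a feature of their estimator. Goldenshluger, Tsybakov & Zeevi (2006), following Neumann (1997), showed in the white noise model that the minimax rate is $n^{-2/(2\nu+3)}$ for every $\nu\ge1$ when the $\nu$th derivative is piecewise Lipschitz. However, the assumptions of Huh & Park also permit $v(\tau)=0$. For $\nu\ge1$ their limit laws are then point masses, which leaves open how much the rates can be improved.

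We answer this question with matching upper and lower bounds. The answer depends on whether the moment condition is placed on the response or on the standardized error, although the two conditions are equivalent when the variance is bounded below. Under the second condition there is a range of variance exponents in which the minimax rate depends on the parity of $\nu$. In that range, normal errors fail to be least favourable by a power of $n$.

Related work with non-vanishing noise includes Goldenshluger *et al.* (2008), Cheng & Raimondo (2008), Wishart & Kulik (2010) and, for piecewise polynomials, Yu, Chatterjee & Xu (2022). Gaïffas (2005) studied pointwise regression where the design density vanishes or explodes. The three phases of Theorem 1 with $u\ge0$ resemble those for the endpoint of a density (Woodroofe, 1972; Hall, 1982). We know of no earlier counterpart of Theorem 2, which is the main result.

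Several of our tools are borrowed. Locating a zero crossing is the method of Goldenshluger *et al.* (2006). Estimation by pairwise tests follows Birgé (1983), and our tree search resembles those of Lipschitz optimization (Munos, 2011). Hiding a shift of the mean in rare observations goes back to Bahadur & Savage (1956).

Section 2 sets out the model and the estimators. The rates are stated in Section 3, illustrated in Section 4 and proved in Section 5.

## 2. Change point model and the estimators

We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair $(X,Y)$ with $X\in[0,1]$. Write $m(x)=\mathrm E(Y\mid X=x)$ and $v(x)=\operatorname{var}(Y\mid X=x)$. Fix an integer $\nu\ge1$ and positive numbers $\beta,\gamma,\zeta,B$. Put
$$
p=\nu+\lceil\beta\rceil-1,\quad u=2\nu-\gamma,\quad k=\lfloor\nu/2\rfloor,\quad q=2(\nu-k),\quad \kappa=1+\gamma+2\gamma/\zeta .
$$
Thus $q=\nu+1$ for odd $\nu$ and $q=\nu$ for even $\nu$. Note that $q-u=\gamma-2k$.

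**Assumption A1.** *The function $m$ belongs to $C^{\nu-1}[0,1]$. There is a point $\tau\in[\frac14,\frac34]$ such that, on each of $[0,\tau)$ and $(\tau,1]$,*
$$
|m^{(j)}|\le B\quad(0\le j\le p),\qquad |m^{(p)}(x)-m^{(p)}(y)|\le B|x-y|^{\nu+\beta-p}.
$$
*The limits $\mu_\pm=m^{(\nu)}(\tau\pm)$ satisfy $|\mu_+-\mu_-|\ge1/B$.*

**Assumption A2.** *The design density is at least $1/B$ on $[0,1]$.*

**Assumption A3.** *There is a function $w\ge0$ with $|w(x)-w(y)|\le|x-y|$ and $w(\tau)=0$ such that $B^{-1}w^\gamma\le v\le Bw^\gamma$.*

**Assumption A4.** *$\mathrm E(|Y|^{2+\zeta}\mid X=x)\le B$ for all $x$.*

**Assumption A5.** *$\mathrm E(|Y-m(x)|^{2+\zeta}\mid X=x)\le Bv(x)^{1+\zeta/2}$ for all $x$.*

Let $\mathcal P$ be the class of laws satisfying A1–A4, and let $\mathcal P^*$ be the subclass that also satisfies A5. Let $\mathcal P_0$ and $\mathcal P_0^*$ be the respective subclasses in which A3 holds with $w(x)=|x-\tau|$.

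The smoothness assumed by Huh & Park is $\beta=1$, and A4 is a uniform version of their moment condition. Every $B$-Lipschitz variance function with $v(\tau)=0$ satisfies A3 with $\gamma=1$. If $m(x)\asymp(x-\tau)_+^\nu$ and $v=m^\theta$, then A3 holds with $\gamma=\theta\nu$. Normal errors satisfy A5, whereas Poisson responses with a mean that tends to zero do not.

The estimators below may depend on $\nu,\beta,\gamma,\zeta,B$. Ties are broken to the left, and a step that is undefined returns an arbitrary value.

**Local fits.** Take an interval $J$ of length $r$ and a subsample of size $N$, which is the whole sample unless stated otherwise. Cut $J$ into $2p+1$ equal pieces and put $G=\lceil Nr/\{2B(2p+1)\}\rceil$. Call $J$ *filled* if each odd-numbered piece contains at least $G$ design points. For $i\le G$, the $i$th *group* then consists of the $i$th observation, in order of index, from each of these $p+1$ pieces. Interpolate each group by a polynomial of degree at most $p$, and let $\hat g_J$ be the average of the $G$ interpolants.

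**The pilot.** Let $r_0$ be a small fixed negative power of $4$. Partition $[0,1)$ into half-open intervals $J_1,J_2,\ldots$ of length $r_0$, and let $\theta_j$ be the value of $\hat g_{J_j}^{(\nu)}$ at the midpoint of $J_j$. Let $\hat\jmath$ be the first $j$ with $|\theta_{j+1}-\theta_j|>1/(4B)$. The pilot interval is $J_{\hat\jmath}\cup J_{\hat\jmath+1}$. Put $\hat\mu_-=\theta_{\hat\jmath-1}$ and $\hat\mu_+=\theta_{\hat\jmath+2}$.

**Zero crossings.** For a closed interval $I$ of length $r$, let $J_-$ and $J_+$ be the adjoining intervals of the same length. Define
$$
\hat Q_I=(\hat g_{J_+}-\hat g_{J_-})^{(\nu-1)},\qquad T(I)=\operatorname*{argmin}_{x\in I}|\hat Q_I(x)| .
$$
For dyadic $r$, a *grid interval* of length $r$ is a closed interval of that length with endpoints in $(r/2)\mathbb Z$. Let $\hat I_{2r_0}$ be the closure of the pilot interval. Recursively, let $\hat I_{r/2}$ be the grid interval of length $r/2$ whose midpoint is nearest to $T(\hat I_r)$.

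The next two steps are used for $\mathcal P^*$ when $0<u<q-1$. In this range $\gamma\ge q-u>1$. Put $\delta_n=n^{-1+u/q}$.

**The search for small variance.** Let $n_0$ be the power of $4$ with $n\le n_0<4n$. A *cell of level $\ell$* is an interval $[is_\ell,(i+1)s_\ell)$, where $s_\ell=4^\ell/n_0\le1$. Take disjoint subsamples $\mathcal S_0,\mathcal S_1,\ldots$, with $\mathcal S_\ell$ of size $\lfloor n2^{-\ell-1}\rfloor$.

Lemma 4 below gives a test that tends to accept a cell containing $\tau$ and to reject a cell where $w$ is large. Cells of level $\ell\ge1$ are tested with $\mathcal S_\ell$. Given a cell $A$ of level $L$ and a terminal level $\ell_0\in[1,L]$, begin by testing $A$. After the tests at level $\ell$, apply the first of these rules that is relevant.

1. If no cell of level $\ell$ is accepted, stop with empty output.
2. If at least $\lceil4^{\gamma\ell}\rceil$ are accepted, stop and output that many of them.
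3. If $\ell=\ell_0$, stop and output one accepted cell.
4. Otherwise test the four subcells of level $\ell-1$ of each accepted cell.

Rule 2 limits the number of tests. This is what avoids a logarithmic loss in the rate.

**Comparison of two cells.** Let $A$ and $A'$ be non-adjacent cells of length $r\in[4^\gamma\delta_n,r_0]$ that lie in an interval of length $8r$. Suppose $A$ is on the left, and let $b<b'$ be the endpoints of the gap between them. Search both cells with
$$
\ell_0=\lfloor\gamma^{-1}\log_4(r/\delta_n)\rfloor .
$$
This level is admissible because $\gamma>1$ and $\delta_n\ge1/n$. If exactly one output is empty, that cell loses.

If both outputs are non-empty, take the first group from $\mathcal S_0$ in every output cell. For each pair of output cells $J\subset A$ and $J'\subset A'$, use as nodes $x_0,\ldots,x_\nu$ the first $k+1$ points of the group in $J$ and the first $\nu-k$ points of the group in $J'$. Let $\hat\theta$ be the average over all pairs of $\nu![x_0,\ldots,x_\nu]Y$, where
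$$
[x_0,\ldots,x_\nu]Y=\sum_{i=0}^\nu\frac{Y(x_i)}{\prod_{j\ne i}(x_i-x_j)}
$$
and $Y(x_i)$ is the response at $x_i$.

Let $W=\sum U_ix_i$, where the pair of cells is chosen uniformly and $(U_0,\ldots,U_\nu)$ is uniform on the simplex. With the nodes held fixed, put $\Phi(t)=\Pr(W>t)$. The cell $A'$ loses if
$$
\frac{\hat\theta-\hat\mu_-}{\hat\mu_+-\hat\mu_-}>\frac{\Phi(b)+\Phi(b')}2, \tag{1}
$$
and $A$ loses otherwise.

## 3. Asymptotic properties

We call $r_n$ the *minimax rate* over a class $\mathcal Q$ if some estimator $\hat\tau$ satisfies
$$
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\mathcal Q}\Pr(|\hat\tau-\tau|>Mr_n)=0,
$$
and if, for some $c>0$,
$$
\liminf_{n\to\infty}\inf_{T}\sup_{\mathcal Q}\Pr(|T-\tau|\ge cr_n)\ge\tfrac14 .
$$
The infimum is over all estimators. In the theorems, $B_0$ is a constant that depends only on $\nu,\beta,\gamma,\zeta$.

**Theorem 1.** *Suppose that $B\ge B_0$. The minimax rate over $\mathcal P$ is*
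$$
\rho_n=\begin{cases}
n^{-(\beta+1)/(2\beta+1+u)} & u>1,\\
(n\log n)^{-1/2} & u=1,\\
n^{-1/(1+u)} & 0\le u<1,\\
n^{-\min(1-u/2,\;\beta+1)} & u<0.
\end{cases}
$$

As $\gamma\to0$ with $\beta=1$, the exponent tends to the known value $2/(2\nu+3)$. For $u<0$ the error is of smaller order than $1/n$. This is possible because $\tau$ is the point where the two extrapolated branches of $m^{(\nu-1)}$ meet.

**Theorem 2.** *Suppose that $B\ge B_0$. The minimax rate over $\mathcal P^*$ is $\rho_n^*=\rho_n$ if $u\le0$. If $u>0$, it is as follows.*

(i) *For even $\nu$,*
$$\rho_n^*=\min\{\rho_n,\ n^{-1+u/\nu}\}.$$

(ii) *For odd $\nu$,*
$$\rho_n^*=\min\{\rho_n,\ n^{-1+u/(\nu+1)}\}.$$

*The lower bounds hold already for normal errors and the uniform design.*

To compare the two theorems, note that for $u\ge0$ and $n\ge3$,
$$
\rho_n\le n^{-1/(1+u)},\qquad (1+u)(q-u)-q=u(q-u-1). \tag{2}
$$
Hence $\rho_n^*=\rho_n$ unless $0<u<q-1$. More precisely, $\rho_n^*/\rho_n\to0$ exactly when $0<u<u^*$, where $u^*\ge1$ is the positive root of
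$$
(q-u)(2\beta+1+u)=q(\beta+1).
$$

The role of parity can be seen as follows. Under A5, a candidate location is credible only if the noise near it is very small. Two credible candidates at distance $r$ therefore supply two clusters of observations, each of width about $1/n$ and with noise about $n^{-\gamma/2}$. A divided difference on $\nu+1$ of these observations shows whether $m^{(\nu)}$ is near $\mu_-$ or near $\mu_+$ between the candidates. The nodes can be shared equally between the clusters only when $\nu$ is odd. The larger share is $k+1$, and it gives noise of order $n^{k-\gamma/2}r^{k-\nu}$. This is small when $r\gg\delta_n$.

**Remark 1.** Under A4 alone, observations that look accurate can be misleading, because rare large errors may shift the mean. The proof of Theorem 1 shows that such errors remove the whole gain in Theorem 2.

The lower bound in Theorem 2 uses a variance function with a second zero close to $\tau$. If instead $v(x)\asymp|x-\tau|^\gamma$, the variance alone identifies $\tau$, and the rates change.

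**Theorem 3.** *Suppose that $B\ge B_0$.*

(i) *The minimax rate over $\mathcal P_0$ is $\min\{\rho_n,n^{-1/\kappa}\}$.*

(ii) *The minimax rate over $\mathcal P_0^*$ is $\min\{\rho_n,n^{-1}\}$.*

**Remark 2.** Every law in our lower bounds has the uniform design and a variance equal to the $\gamma$th power of a Lipschitz function. For $\beta=1$ and $\gamma\ge1$, these laws satisfy all the model assumptions of Huh & Park (2004).

## 4. Numerical examples

The estimators are built to attain the rates, and we make no claim about their finite sample behaviour. Table 1 evaluates Theorems 1 and 2 for $\beta=1$.

TABLE 1

*The exponent $\alpha$ in the minimax rate $n^{-\alpha}$ when $\beta=1$. A dagger marks the rate $(n\log n)^{-1/2}$. For a given $\nu$, only $u<2\nu$ occurs.*

| $u$ | $\mathcal P$ | $\mathcal P^*$, $\nu=1,2$ | $\mathcal P^*$, $\nu=3,4$ | $\mathcal P^*$, $\nu=5,6$ |
|---|---|---|---|---|
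| $3$ | $1/3$ | $1/3$ | $1/3$ | $1/2$ |
| $2$ | $2/5$ | $2/5$ | $1/2$ | $2/3$ |
| $1$ | $1/2^\dagger$ | $1/2^\dagger$ | $3/4$ | $5/6$ |
| $1/2$ | $2/3$ | $3/4$ | $7/8$ | $11/12$ |
| $0$ | $1$ | $1$ | $1$ | $1$ |
| $-1$ | $3/2$ | $3/2$ | $3/2$ | $3/2$ |
| $\le-2$ | $2$ | $2$ | $2$ | $2$ |

For the last three columns, $u^*$ equals $1$, $(1+\sqrt{17})/2$ and $(3+\sqrt{33})/2$.

Suppose that we only add $v(\tau)=0$ to uniform versions of the assumptions of Huh & Park, so that $\beta=\gamma=1$. The minimax rate is then $(n\log n)^{-1/2}$ for $\nu=1$ and $n^{-1/(\nu+1)}$ for $\nu\ge2$. If also $v(x)\asymp|x-\tau|$ and $\zeta(\nu-1)>2$, Theorem 3(i) improves this to $n^{-\zeta/(2\zeta+2)}$. The number of moments then sets the rate, and the order of the derivative does not.

## 5. Proofs

Constants $C$ and $c$, with or without subscripts, are positive and depend only on $\nu,\beta,\gamma,\zeta,B$. We take $r_0$ small in terms of these constants, and then $n$ large. All bounds are uniform over the class in question. Put $\beta'=\min(\beta,1)$ and $u_+=\max(u,0)$.

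By A2 and the binomial Chernoff bound, an interval of length $r$ fails to be filled by a subsample of size $N$ with probability at most $Ce^{-cNr}$. By A3, $v(x)\le B|x-\tau|^\gamma$.

We use the Hermite–Genocchi formula (de Boor, 2005). If $m^{(\nu-1)}$ is Lipschitz, the nodes are distinct and $U$ is uniform on the simplex, then
$$
\nu![x_0,\ldots,x_\nu]m=\mathrm E\,m^{(\nu)}\Big(\sum U_ix_i\Big). \tag{3}
$$

**Lemma 1.** *Let $J$ be a filled interval of length $r$. Suppose that $|m-g|\le a$ and $v\le\bar v$ on $J$, where $g$ is a polynomial of degree at most $p$. Conditionally on the design, for $j\le p$ and $x$ within distance $r$ of $J$,*
$$
|\mathrm E\hat g_J^{(j)}(x)-g^{(j)}(x)|\le Car^{-j},\qquad \operatorname{var}\hat g_J^{(j)}(x)\le C\bar v\,r^{-2j}/(nr).
$$

**Proof.** The nodes in a group are at least $r/(2p+1)$ apart. The $j$th derivatives of their Lagrange polynomials at $x$ are therefore bounded by $Cr^{-j}$. Interpolation reproduces $g$, and the $G\ge cnr$ groups are conditionally independent. ∎

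**Lemma 2.** *Under A1–A3 there is an event $\mathcal E$ of probability $1-o(1)$ on which the pilot interval contains $\tau$ and $|\hat\mu_\pm-\mu_\pm|\le Cr_0^{\beta'}$.*

**Proof.** Let $\tau\in J_{j_0}$. For $j\ne j_0$, apply Lemma 1 with the Taylor polynomial of $m$ at the midpoint of $J_j$. With probability $1-o(1)$, every such $\theta_j$ is within $Cr_0^\beta$ of the value of $m^{(\nu)}$ at that midpoint.

On this event, $|\theta_{j+1}-\theta_j|\le Cr_0^{\beta'}<1/(4B)$ for $j<j_0-1$, whereas $|\theta_{j_0+1}-\theta_{j_0-1}|>1/(2B)$. Thus $\hat\jmath\in\{j_0-1,j_0\}$, and both claims follow. ∎

**Lemma 3.** *Assume A1–A3. If $I$ is a fixed interval of length $r\le2r_0$ containing $\tau$, then for $z>0$,*
$$
\Pr\big(|T(I)-\tau|>C_1r^{\beta+1}+z\big)\le \frac{Cr^{1-u}}{nz^2}+Ce^{-cnr}. \tag{4}
$$
*Moreover, for dyadic $r\le r_0$,*
$$
\Pr(\mathcal E,\ \tau\notin\hat I_r)\le C/(nr^{1+u_+}). \tag{5}
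$$

**Proof.** Let $g_\pm$ be the one-sided Taylor polynomials of degree $p$ of $m$ at $\tau$, and put $Q=(g_+-g_-)^{(\nu-1)}$. Then $Q(\tau)=0$ and $|Q'|\ge1/(2B)$ on $I$. Since $|\hat Q_I(T(I))|\le|\hat Q_I(\tau)|$,
$$
|T(I)-\tau|\le 2B|Q(T(I))|\le4B\sup_I|\hat Q_I-Q| . \tag{6}
$$
The supremum is at most $C$ times the maximum over $p+1$ equally spaced points of $I$, because $\hat Q_I-Q$ has degree at most $p$. If $J_\pm$ are filled, Lemma 1 bounds the bias at each point by $Cr^{\beta+1}$ and the variance by $Cr^{\gamma-2\nu+2}/(nr)=Cr^{1-u}/n$. Chebyshev's inequality gives (4).

If $|T(\hat I_r)-\tau|\le r/8$, then $\tau\in\hat I_{r/2}$. At most three grid intervals of each length contain $\tau$. Apply (4) to each of them with $z=r/16$, noting that $C_1r^\beta\le1/16$. The probability of first losing $\tau$ at this step is at most $C/(nr^{1+u_+})$. Summing over the dyadic lengths gives (5). ∎

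**Lemma 4.** *Assume A1–A4 and $u>0$. Put $\omega=1$ if A5 is assumed, and $\omega=\kappa$ otherwise. There is a constant $K\ge2$ with the following property. For any interval $J\subset[0,1]$ of length $s$, there is a test based on $N$ observations for which each of these errors has probability at most $C\exp(-cNs^\omega)$:*

(a) *rejecting $J$ when $\tau\in J$;*

(b) *accepting $J$ when $\sup_Jw>Ks$.*

**Proof.** We may suppose that $J$ is filled, and we condition on the design. From the first $\nu+1$ points of each group form
$$
R=s^\nu[x_0,\ldots,x_\nu]Y=\sum a_iY(x_i),\qquad 1\le|a_i|\le C .
$$
By (3) and $u>0$, we have $|\mathrm ER|\le Bs^\nu\le Bs^{\gamma/2}$. Write $\sigma^2=\operatorname{var}R$. In case (a), $\mathrm ER^2\le C_2s^\gamma$. In case (b), $w\ge(K-1)s$ throughout $J$, so
$$
\sigma^2\ge B^{-1}(K-1)^\gamma s^\gamma . \tag{7}
$$

First suppose that A5 holds. Minkowski's inequality gives $\|R-\mathrm ER\|_{2+\zeta}\le C\sigma$. Hölder's inequality then gives
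$$
\sigma^2\le\tfrac14\sigma^2+C\sigma^2\Pr(|R-\mathrm ER|\ge\sigma/2)^{\zeta/(2+\zeta)} .
$$
In case (b), the last probability is therefore at least a constant $3c_2$ that does not depend on $K$. Choose $a$ with $C_2/a^2\le c_2$. Then choose $K$ so that (7) implies $\sigma/2>(a+B)s^{\gamma/2}$.

The event $|R|>as^{\gamma/2}$ has probability at most $c_2$ in case (a) and at least $3c_2$ in case (b). Accept $J$ if this event occurs in a fraction at most $2c_2$ of the groups. Hoeffding's inequality proves the claim with $\omega=1$.

Under A4 alone, put $t=s^{-2\gamma/\zeta}$. Then
$$
\mathrm E(R^2-t)_+\le t^{-\zeta/2}\,\mathrm E|R|^{2+\zeta}\le Cs^\gamma .
$$
Hence $\min(R^2,t)$ has mean at most $C_2s^\gamma$ in case (a). By (7), it has mean at least $4C_2s^\gamma$ in case (b) if $K$ is large. Accept $J$ if its average over the groups is at most $2C_2s^\gamma$. The multiplicative Chernoff bounds for independent variables in $[0,t]$ give error probabilities at most $\exp(-cGs^\gamma/t)\le\exp(-cNs^\kappa)$. ∎

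**Lemma 5.** *Assume A1–A5 and $0<u<q-1$. With probability at least $1-C4^{-\gamma\ell_0}$, the search in a fixed cell $A$ has these properties.*

(i) *If $\tau\in A$, the output is non-empty.*

(ii) *Each output cell is filled by $\mathcal S_0$, and $v\le Cs^\gamma$ on it, where $s$ is its length.*

*Furthermore, an output consisting of $H\ge1$ cells of length $s$ always satisfies*
$$
s^{q-u}/H\le4^{\gamma\ell_0}\delta_n^q . \tag{8}
$$

**Proof.** At most $C4^{\gamma\ell}$ cells are tested at level $\ell$. They are determined by the subsamples of higher levels, and so are independent of $\mathcal S_\ell$. Also $|\mathcal S_\ell|s_\ell\ge c2^\ell$. By Lemma 4, the probability that any test makes an error is at most
$$
C\sum_{\ell\ge\ell_0}4^{\gamma\ell}e^{-c2^\ell}\le C4^{-\gamma\ell_0}.
$$
The output is independent of $\mathcal S_0$, so the same sum bounds the probability that an output cell is not filled.

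Suppose that no test errs. If $\tau\in A$, the cell containing $\tau$ is tested and accepted at every level reached, which gives (i). Every accepted cell has $w\le Ks$, which gives (ii).

Finally, $0<q-u\le\gamma$ and $\delta_n^q=n^{-(q-u)}$, so $s_\ell^{q-u}\le4^{\gamma\ell}\delta_n^q$. A non-empty output of level $\ell$ has either $H\ge4^{\gamma\ell}$ or $\ell=\ell_0$. This proves (8). ∎

**Lemma 6.** *Under the assumptions of Lemma 5, let two fixed cells $A,A'$ of length $r$ be compared as in Section 2, and suppose that one of them contains $\tau$. The probability that $\mathcal E$ occurs and that cell loses is at most $C\delta_n/r$.*

**Proof.** We have $4^{-\gamma\ell_0}\le C\delta_n/r$, so we may suppose that the conclusions of Lemma 5 hold for both searches. The cell containing $\tau$ then has non-empty output, and it wins if the other output is empty.

Suppose that the output in $A$ consists of $H\ge1$ cells of length $s$, and the output in $A'$ of $H'\ge1$ cells of length $s'$. Condition on the searches and on the design points of $\mathcal S_0$.

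In a single divided difference, a response from $A$ has coefficient at most $Cs^{-k}r^{-(\nu-k)}$ in absolute value. For a response from $A'$ the bound is
$$
C(s')^{-(\nu-k-1)}r^{-(k+1)}\le C(s')^{-k}r^{-(\nu-k)},
$$
since $\nu-k-1\le k$ and $s'\le r$. Averaging over the pairs divides these bounds by $H$ and $H'$, respectively. Using $\gamma-2k=q-u$, then (8), and then $q\ge2$, we obtain
$$
\operatorname{var}\hat\theta\le Cr^{-q}\Big(\frac{s^{q-u}}H+\frac{(s')^{q-u}}{H'}\Big)\le C4^{\gamma\ell_0}\Big(\frac{\delta_n}r\Big)^q\le C\frac{\delta_n}r. \tag{9}
$$
By (3) and A1,
$$
\mathrm E\hat\theta=\mathrm E\,m^{(\nu)}(W)=\mu_-+(\mu_+-\mu_-)\Phi(\tau)+O(r^{\beta'}).
$$
On $\mathcal E$, the left side of (1) therefore differs from $\Phi(\tau)$ by at most
$$
C\big(r_0^{\beta'}+|\hat\theta-\mathrm E\hat\theta|\big). \tag{10}
$$

For a given pair of output cells, write $W=(1-V)W_1+VW_2$. Here $W_1\in A$ and $W_2\in A'$, and $V$ is the total weight of the nodes in $A'$. The variable $V$ has the beta distribution with parameters $\nu-k$ and $k+1$, and is independent of $(W_1,W_2)$. Given $(W_1,W_2)$, the event $b<W<b'$ says that $V$ lies in a subinterval of $[0,1]$ of length at least $1/8$. Hence $\Phi(b)-\Phi(b')\ge c_3$, where $c_3$ depends only on $\nu$.

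If $\tau\in A$ then $\Phi(\tau)\ge\Phi(b)$, and if $\tau\in A'$ then $\Phi(\tau)\le\Phi(b')$. So rule (1) is correct whenever (10) is less than $c_3/2$. For small $r_0$, the lemma follows from (9) and Chebyshev's inequality. ∎

For the lower bounds, let $\delta>0$ be small and put
$$
\tau_0=\tfrac12,\qquad\tau_1=\tfrac12+\delta,\qquad h=\delta^{1/(\beta+1)},\qquad d(x)=\min_{j}|x-\tau_j| .
$$

**Lemma 7.** *There are functions $m_0,m_1$ with change points $\tau_0,\tau_1$ that satisfy A1 with a constant depending only on $\nu$ and $\beta$. Their difference $D=m_0-m_1$ vanishes where $d>2h$, and*
$$
|D|\le C\delta^{\nu-k}d^k\quad(d\le\delta),\qquad |D|\le C\delta d^{\nu-1}\quad(d>\delta). \tag{11}
$$
*Consequently $\int_{d>\delta}\min(1,D^2/d^\gamma)\,dx\le C\varphi(\delta)$, where*
$$
\varphi(\delta)=\begin{cases}
\delta^{(2\beta+1+u)/(\beta+1)}&u>1,\\
\delta^2\log(1/\delta)&u=1,\\
\delta^{1+u}&0\le u<1,\\
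\delta^{1/\min(1-u/2,\;\beta+1)}&u<0.
\end{cases}
$$

**Proof.** Let $\Pi$ be the polynomial of degree at most $2k-1$ that matches $z_+^\nu-(z-1)_+^\nu$ in its derivatives of orders $0,\ldots,k-1$ at both $0$ and $1$. Take $\Pi=0$ if $k=0$. Put
$$
F(z)=z_+^\nu-(z-1)_+^\nu-\Pi(z).
$$
Then $F$ vanishes to order $k$ at $0$ and at $1$. Because $2k-1\le\nu-1$, it is a polynomial of degree at most $\nu-1$ on each side of $[0,1]$.

Let $\chi$ be a smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define
$$
m_0(x)=(x-\tau_0)_+^\nu,\qquad D(x)=\delta^\nu F\Big(\frac{x-\tau_0}\delta\Big)\chi\Big(\frac{x-\tau_0}h\Big),\qquad m_1=m_0-D.
$$
This gives (11) and the support of $D$.

The function $\psi(x)=m_1(x)-(x-\tau_1)_+^\nu$ is smooth, and its derivatives of order below $\nu$ are bounded. It is locally a polynomial of degree at most $\nu-1$ except where $h\le|x-\tau_0|\le2h$. There, Leibniz's rule gives
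$$
|\psi^{(j)}|\le C\delta h^{\nu-1-j}=Ch^{\nu+\beta-j}\qquad(\nu\le j\le p+1).
$$
The bounds for $j=p$ and $j=p+1$ imply the Hölder condition. Both jumps equal $\nu!$, so A1 holds.

By (11), the integral is at most $C\int_\delta^{2h}\min(1,\delta^2x^{u-2})\,dx$. For $u\ge0$, integrate the second term of the minimum. For $u<0$, the integral is at most $C\min(h,\delta^{2/(2-u)})$. ∎

Two reductions are common to the three theorems.

*Upper bounds.* It is enough to find, for each $j\ge1$, an estimator $T_j$ and constants $M_j,n_j$ with $\Pr(|T_j-\tau|>M_jr_n)\le2^{-j}$ for $n\ge n_j$. To see this we intersect confidence intervals, as in Devroye *et al.* (2016). Take $n_j$ strictly increasing, and let $j_n$ be the largest $j$ with $n_j\le n$. Put $I_j=[T_j-M_jr_n,T_j+M_jr_n]$. Let $\hat\tau$ be the midpoint of $I_i\cap\cdots\cap I_{j_n}$ for the smallest $i$ that makes this set non-empty. For fixed $j\le j_n$, all of $I_j,\ldots,I_{j_n}$ contain $\tau$ with probability at least $1-2^{1-j}$. In that case $|\hat\tau-\tau|\le2M_jr_n$.

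*Lower bounds.* We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). For laws $P_0,P_1$ with change points $\tau_0,\tau_1$, put $\mathcal H^2=1-\int\sqrt{dP_0\,dP_1}$. Every estimator $T$ satisfies
$$
\max_jP_j^{\otimes n}(|T-\tau_j|\ge\delta/2)\ge\tfrac12\big(1-\sqrt{2n\mathcal H^2}\big).
$$
So it is enough to take $\delta=\eta r_n$ and show that $\limsup_n n\mathcal H^2\to0$ as $\eta\to0$. Call any quantity with this property *negligible*. By the definition of $\rho_n$, the quantity $\varphi(\delta)$ is negligible whenever $r_n\le\rho_n$.

The design is always uniform, so $\mathcal H^2$ is the integral over $x$ of the corresponding quantity for the conditional laws. For normal laws with common variance $v$ and means differing by $D$, that quantity is $1-e^{-D^2/(8v)}\le\min(1,D^2/v)$. The constants in Lemma 7 and in the constructions below do not depend on $B$, and they determine $B_0$.

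**Proof of the upper bound in Theorem 1.** We use Lemmas 2 and 3 with a dyadic $r$, and $M$ denotes a large constant. At most three values of $\hat I_r$ contain $\tau$, so bounds for a fixed interval apply to $\hat I_r$ by a union bound.

If $0\le u<1$, take $r\asymp M\rho_n$ and use the midpoint of $\hat I_r$. By (5), the error exceeds $r$ with probability at most $C/M+o(1)$.

If $u>1$, take $r\asymp n^{-1/(2\beta+1+u)}$ and use $T(\hat I_r)$. The bound (5) tends to zero. Both $r^{\beta+1}$ and $(r^{1-u}/n)^{1/2}$ have order $\rho_n$, so (4) gives the result.

If $u<0$, take $r\asymp M/n$ and use $T(\hat I_r)$. The bound (5) and the last term of (4) are at most $C/M$. For fixed $M$, both $r^{\beta+1}$ and $(r^{1-u}/n)^{1/2}$ are $O(\rho_n)$, so (4) again suffices.

If $u=1$, choose $1/(2\beta+2)<a_2<a_1<1/2$ and take $r\asymp n^{-a_1}$. Then (5) tends to zero. For an interval $I\ni\tau$ of length $r$, place intervals $J_{\pm,i}$ of lengths $2^ir$, $0\le i<L$, consecutively outwards on each side of $I$. Choose $L\asymp\log n$ so that $2^Lr\asymp n^{-a_2}$. All these intervals are filled with probability $1-o(1)$.

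In the definition of $T(I)$, replace $\hat Q_I$ by the average over $i$ of $(\hat g_{J_{+,i}}-\hat g_{J_{-,i}})^{(\nu-1)}$. The terms are conditionally independent, and by Lemma 1 each has variance at most $C/n$ on $I$. The average therefore has variance at most $C/(n\log n)$. Its bias is at most $Cn^{-a_2(\beta+1)}=o(\rho_n)$. Now apply (6) as before. ∎

**Proof of Theorem 2.** *Upper bound.* By the preceding proof and (2), it remains to attain $\delta_n$ when $0<u<q-1$.

Start with the two cells of the pilot interval. At each step, divide the current cells into quarters, compare every non-adjacent pair of the resulting cells, and keep those that never lose. Any two surviving cells are adjacent, so at most two survive. Stop at the last level whose cell length is at least $M\delta_n$, where $M\ge4^\gamma$, and report a point of a surviving cell.

At each level, the cell containing $\tau$ has at most twelve possible opponents, and these are non-random. By Lemmas 2 and 6, the probability that this cell is ever lost is at most
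$$
o(1)+C\sum_{\ell:\ s_\ell\ge M\delta_n}\delta_n/s_\ell\le o(1)+C/M .
$$
If it is never lost, the error is at most $8M\delta_n$.

*Lower bound.* Take $\delta=\eta\rho_n^*$. Under $P_j$, let $Y$ given $X=x$ be $\mathrm N(m_j(x),d(x)^\gamma)$. Both laws belong to $\mathcal P^*$, with $w=d$. By Lemma 7,
$$
\mathcal H^2\le C\varphi(\delta)+C\Lambda,\qquad \Lambda=\int_0^\delta\min(1,\delta^qx^{u-q})\,dx .
$$
It remains to bound $\Lambda$.

- If $u\le0$, then $\Lambda\le\delta\le\eta/n$.
- If $0<u<q-1$, then $\Lambda\le C\delta^{q/(q-u)}\le C\eta^{q/(q-u)}/n$.
- If $u\ge q-1$, then $u\ge1$ and $\Lambda\le C\delta^{1+u}\log(1/\delta)\le C\varphi(\delta)$.

In each case $\mathcal H^2$ is negligible. ∎

**Proof of Theorem 3.** *Upper bounds.* The rate $\rho_n$ is attainable, and $\rho_n\le1/n$ when $u\le0$. It remains to attain $n^{-1/\omega}$ for $u>0$, with $\omega$ as in Lemma 4.

Start at the point $1/2$, and let $s$ run through $1,\frac12,\frac14,\ldots$. Using the whole sample, test the dyadic subintervals of $[0,1]$ of length $s$ that come within $2Ks$ of the current point. Move to a point of an accepted interval.

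Suppose that the current point is within $2Ks$ of $\tau$, and that no test errs on an interval within $4Ks$ of $\tau$. Then the interval containing $\tau$ is tested and accepted. Since $w(x)=|x-\tau|$, the new point is within $Ks$ of $\tau$. Only boundedly many intervals are involved at each scale. Stop at $s\asymp Mn^{-1/\omega}$. By Lemma 4, the total probability of failure is at most $C/M^\omega$.

*Lower bounds.* For $i=0,1$, define
$$
w_i(x)=\max\{d(x),\ \delta/2-|x-\tau_{1-i}|\}.
$$
This function is $1$-Lipschitz and satisfies $|x-\tau_i|/5\le w_i(x)\le|x-\tau_i|$. It equals $d$ except within $\delta/4$ of $\tau_{1-i}$. The law $P_i$ will have conditional mean $m_i$ and conditional variance $w_i^\gamma$.

For (ii), take normal conditional laws and $\delta=\eta\min(\rho_n,1/n)$. Bound the integrand by $1$ on $\{d\le\delta\}$. This gives $\mathcal H^2\le3\delta+C\varphi(\delta)$, which is negligible. The same argument proves (i) when $u\le0$.

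For (i) with $u>0$, put
$$
\delta=\eta\min(\rho_n,n^{-1/\kappa}),\qquad \pi=C_3\max(\delta^u,\delta^{\kappa-1}),
$$
where $C_3\ge1$ is a large constant. Note that $\pi\to0$.

Let the conditional law under $P_i$ be $\mathrm N(m_i,d^\gamma)$ unless $|x-\tau_{1-i}|<\delta/4$. On that exceptional interval, use the mixture
$$
(1-\pi)\,\mathrm N(a,d^\gamma)+\pi\,\mathrm N\Big(a+\frac{m_i-a}\pi,\ \sigma^2\Big),
$$
where $a=m_{1-i}$ if $d<\delta/8$, and $a=m_i$ otherwise. The mixture has mean $m_i$. Its variance is $w_i^\gamma$ if we define
$$
\pi\sigma^2=w_i^\gamma-(1-\pi)d^\gamma-(1-\pi)(m_i-a)^2/\pi .
$$

We check that the right side is non-negative. If $a=m_i$, this follows from $w_i\ge d$. If $d<\delta/8$, then $w_i^\gamma-d^\gamma\ge(3^\gamma-1)(\delta/8)^\gamma$, while (11) gives $D^2/\pi\le C\delta^\gamma/C_3$. So a large $C_3$ suffices.

Both $\sigma^2$ and $(m_i-a)^2/\pi^2$ are at most $C\delta^\gamma/\pi$. Since $\pi\ge\delta^{\gamma(2+\zeta)/\zeta}$, the absolute moment of order $2+\zeta$ of the mixture is at most
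$$
C+C\pi(\delta^\gamma/\pi)^{1+\zeta/2}\le C .
$$
Thus $P_0,P_1\in\mathcal P_0$.

On the exceptional interval for $P_i$, the conditional law under $P_{1-i}$ is $\mathrm N(m_{1-i},d^\gamma)$. Dropping the second mixture component can only decrease the Hellinger affinity. The integrand of $\mathcal H^2$ there is therefore at most
$$
\pi+(a-m_{1-i})^2/d^\gamma\le\pi+C\delta^u .
$$
Where $\delta/4\le d\le\delta$, the integrand is at most $D^2/d^\gamma\le C\delta^u$. Hence
$$
\mathcal H^2\le C\{\delta^{1+u}+\delta^\kappa+\varphi(\delta)\}.
$$
By (2) and the choice of $\delta$, this is negligible. ∎

**Proof of the lower bound in Theorem 1.** The class $\mathcal P$ contains both $\mathcal P^*$ and $\mathcal P_0$. If $u\le0$ or $u\ge\nu$, then $\rho_n^*=\rho_n$, by (2) and $q-1\le\nu$. Theorem 2 then gives the bound. If $0<u<\nu$, then $\gamma>u$, so $\kappa>1+u$. By (2), $\rho_n\le n^{-1/\kappa}$, and Theorem 3(i) gives the bound. ∎
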